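# LOWER BOUNDS ON THE MEMORY OF RECENCY AND FREQUENCY BASED CRISS-CROSS PIVOT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we ask how much pivot history Zhang's two criss-cross algorithms can discard if they are to remain finite under arbitrary tie-breaking. Suppose first that each variable carries one of $K$ labels, that equally labeled variables stay indistinguishable until one of them is pivoted, and that the priorities never contradict recency (or never contradict frequency). Every such rule has an infinite run on a problem with $O(K)$ variables, even if it knows the data and the entire history. Suppose next that each variable keeps its own record in a $K$-state automaton which never penalizes more or later pivots. Then there is an infinite run on a problem with $O(\log K)$ variables. All examples have a zero objective. For such problems with $n$ variables, $\Theta(n)$ labels in the first model, and $\Theta(n)$ bits per variable in the second, are necessary and sufficient.

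**Key words:** linear programming, criss-cross method, cycling, memory.

## 1 Introduction

In this paper we prove that the records kept by two history-based pivot rules cannot be substantially shortened. The rules are the first-in-last-out (FILO/LOFI) rule, which favors the variable pivoted most recently, and the most-often-selected-variable rule. Zhang proposed them for the simplex method in [13] and for the criss-cross method in [14]. Unlike the smallest subscript rules of Bland [1] and Terlaky [12], they need no ordering of the variables, and they leave all ties to the user. See [5] for a survey of criss-cross methods.

This freedom shrinks as the history separates the variables. It is therefore tempting to forget part of the history, for instance by capping the counters, by using a sliding window, or by merging old time stamps. We determine how far one can go in two models, defined in Section 3. Suppose that a rule is finite, for every resolution of its ties, on all feasibility problems with at most $n$ variables.

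- If it coarsens the frequency order or the recency order by means of $K$ labels, then $K>n/7-1$ or $K>n/11-1$, respectively (Theorems 4.1 and 4.2). This holds however cleverly it decides what to forget.
- If each variable computes its priority from its own history with a monotone $K$-state automaton, then $K+1>2^{n/4-5}$ (Theorem 5.1).

On these problems Zhang's rules can be run with $n$ labels, or with $2^n$ states. So the number of labels, and the number of bits in a record, are determined up to constant factors.

Earlier work has mainly addressed other questions. Csizmadia, Illés and Nagy [2] gave a sufficient condition for finiteness, called s-monotonicity, which includes both rules. Roos [10] and Fukuda and Kaluzny [4] bounded the number of pivots of the smallest subscript rule from below. Disser, Loho, Maat and Mosis [3] bounded the number of iterations for whole classes of rules with restricted information. Cycling examples for particular rules are classical; see Hall and McKinnon [6]. We know of no earlier lower bound on the memory needed for finiteness of criss-cross rules.

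Our examples use two known ingredients. One is the $3\times3$ matrix of the cycling complementarity problem of Stickney and Watson [11]; see also Morris [8]. The other is the nesting idea of Klee and Minty [7]. What we add is a way to restart small cycling problems after they have been solved, so that a rule must guard against linearly many cycles at once.

Section 2 fixes the notation. Section 3 defines the two models and gives the upper bounds. The lower bounds are proved in Sections 4 and 5, and Section 6 has closing remarks.

## 2 Notation

We consider feasibility problems
$$Ax=b,\qquad x\ge0,$$
that is, linear programs with objective $c=0$. The $m\times n$ matrix $A$ has rank $m$. For a basis $B$ with basic solution $x(B)$, the dictionary is
$$x_k=x(B)_k+\sum_{j\notin B}\alpha_{kj}x_j,\qquad k\in B .$$
The *leaving candidates* are the negative basic variables. The *entering candidates* for $x_k$ are the nonbasic $x_j$ with $\alpha_{kj}>0$. We write a pivot as $(x_k,x_j)$, with the leaving variable first. The entering variable is positive after the pivot.

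Every basis is dual feasible, so these are the only pivots that the criss-cross method makes. They are also dual simplex pivots, and our results apply to that method too.

The *frequency* $f(x)$ is the number of pivots in which $x$ has taken part. The *age* of $x$ is the number of iterations since its last pivot, or $\infty$ if there was none. The *history* of $x$ is the 0/1 word whose $t$-th letter is 1 exactly when $x$ was pivoted in iteration $t$.

## 3 Criss-cross methods with limited memory

A *rule* assigns priorities to the variables in each iteration. It is used as follows.

**Priority criss-cross algorithm**

**Step 0** Take the given initial basis.

**Step 1** If there is no leaving candidate, stop. Otherwise select any one of highest priority.

**Step 2** If it has no entering candidate, stop. Otherwise select any one of highest priority, pivot, and return to Step 1.

A pivot that can be selected in this way is *permitted*. A rule is *finite* on a problem if no initial basis admits an infinite run of permitted pivots. As in [14], **A2** is the rule that prefers smaller age, and **A3** is the rule that prefers larger frequency.

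**Label rules.** In a *$K$-label rule*, every variable carries a label from $\{1,\dots,K\}$, subject to two conditions.

- (L1) Variables with equal labels have equal priority.
- (L2) If two variables have equal labels and neither is pivoted, they have equal labels in the next iteration.

Apart from this, labels and priorities may change arbitrarily, and may depend on the data and on the entire past. Condition (L2) says that a forgotten distinction cannot be recovered. The rule is of *recency type* if $x$ has at least the priority of $y$ whenever the age of $x$ is at most that of $y$. It is of *frequency type* if this holds whenever $f(x)\ge f(y)$.

**Record rules.** A *$K$-state rule* is given by a deterministic automaton with $K$ states and a priority for each state. A variable with history $h$ receives the priority $\pi(h)$ of the state reached by reading $h$. We say that $h$ *dominates* a word $h'$ of the same length if each suffix of $h$ has at least as many ones as the equally long suffix of $h'$. The rule is *monotone* if $\pi(h)\ge\pi(h')$ whenever $h$ dominates $h'$. Capped ages, capped frequencies and frequencies within a window all give monotone rules.

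The upper bounds come from Zhang's orthogonality argument [14], which we spell out for the case we need.

**Theorem 3.1** *On a feasibility problem, neither A2 nor A3 repeats a basis. On such problems with at most $n$ variables, each can be run as an $n$-label rule of its type, and as a monotone $2^n$-state rule.*

**Proof.**

Suppose that a basis recurs, and let $V$ be the set of variables pivoted in between. For A2 put $V_0=V$. For A3 let $V_0$ consist of the members of $V$ with least frequency at the start of this interval. Let $x_t$ be a member of $V_0$ whose first pivot in the interval comes last.

Just before that pivot, $x_t$ is strictly outranked by every other member of $V$, except possibly its pivot partner. Just before its second pivot, it is strictly outranked by every variable pivoted between the two.

In one of these two pivots $x_t$ leaves a basis $B'$. In the other it enters a basis $B''$, in the row of some $x_k$. That row gives
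$$x(B')_k=x(B'')_k+\alpha_{kt}\,x(B')_t+\sum_{j\in B'\setminus B'',\ j\ne t}\alpha_{kj}\,x(B')_j .$$
Each $x_j$ in the sum outranks $x_t$ at both moments, so $x(B')_j\ge0$ and $\alpha_{kj}\le0$. Hence $x(B')_k<0$, and in particular $k\in B'$. If $B'$ comes first, then $x_k$ is not the partner in the first pivot. If $B'$ comes second, then $x_k$ has re-entered between the two pivots. In either case $x_k$ outranks $x_t$ at $B'$, a contradiction.

For the labels, use the rank of a variable's age or frequency among the values present. For the automaton, cap the age or frequency at $2^n-1$. No run is long enough for this cap to matter.

**Q.E.D.**

## 4 Lower bounds on the number of labels

All our examples contain the *core*
$$u_i=\beta+v_i+2v_{i-1},\qquad i=1,2,3, \tag{4.1}$$
where $\beta$ is a parameter and indices are taken modulo 3. Put $\sigma=\beta+v_1+v_2+v_3$. We call the dictionary (4.1) $S$, and we need four others:

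$$C_1:\ \begin{aligned}v_1&=-\beta+u_1-2v_3\\ u_2&=-\beta+2u_1+v_2-4v_3\\ u_3&=\beta+2v_2+v_3\end{aligned}
\qquad
F_2:\ \begin{aligned}v_1&=\beta+u_1+4v_2-2u_3\\ u_2&=3\beta+2u_1+9v_2-4u_3\\ v_3&=-\beta-2v_2+u_3\end{aligned}$$

$$W:\ \begin{aligned}2u_1&=\beta+u_2-v_2+4v_3\\ 2v_1&=-\beta+u_2-v_2\\ u_3&=\beta+2v_2+v_3\end{aligned}
\qquad
X:\ \begin{aligned}2u_1&=-3\beta+u_2-9v_2+4u_3\\ 2v_1&=-\beta+u_2-v_2\\ v_3&=-\beta-2v_2+u_3 .\end{aligned}$$

Cyclic shifts of the indices give $C_2,C_3$ and $F_3,F_1$. In the basic solution, $\sigma/\beta$ equals $1$ at $S$ and $F_i$, $0$ at $C_i$, $1/2$ at $W$, and $-1/2$ at $X$. For $\beta>0$ there is the cycle
$$C_1\xrightarrow{(u_2,v_2)}F_3\xrightarrow{(v_1,u_1)}C_2\xrightarrow{(u_3,v_3)}F_1\xrightarrow{(v_2,u_2)}C_3\xrightarrow{(u_1,v_1)}F_2\xrightarrow{(v_3,u_3)}C_1 . \tag{4.2}$$

**Levels and stacks.** A *level* consists of the core and some further equations, homogeneous in its variables and its *input* $\beta$. It also has an *output* $\gamma$, which is an affine function of these. Its bases are called *states*. In every state, the basic values are multiples of $\beta$.

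A *stack* consists of $L$ copies of a level, with
$$\beta_L=1,\qquad \beta_{\ell-1}=\gamma_\ell\quad(\ell=2,\dots,L).$$
Substituting these expressions gives a block triangular feasibility problem. A state for each level forms a basis of it. No row of a level contains a variable of a lower level.

In all states that we use, the basic solution gives either $\gamma=\mu\beta$ with $\mu\ne0$ (Theorem 4.1), or $\gamma=1+\mu\beta$ with $\mu=0$ or $|\mu|\ge2$ (Theorem 4.2). In the latter case $|\beta|\ge1$ implies $|\gamma|\ge1$. Thus all inputs in a stack are nonzero, and
$$\gamma\text{ has the sign of }\mu\beta\text{ whenever }\mu\neq0. \tag{4.3}$$

**Standard runs.** For each level we shall prescribe two sequences of pivots: a *positive phase* for $\beta>0$ and a *negative phase* for $\beta<0$. Each ends in a feasible state with $\mu\ne0$, at which the other begins. Certain states of the positive phase are called *critical*. There the level may either continue or take a prescribed *detour*. A pivot is *reversing* if it changes the sign of the output of its level.

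A *standard run* starts all levels in a positive phase, and always makes the next pivot of the lowest infeasible level. It may take any detours. By (4.3), a non-reversing pivot leaves all lower levels feasible, and a reversing pivot starts a new phase in each of them. We call it the *trigger* of these phases. While a level is in a phase, no higher level pivots.

A nonbasic variable $x$ of a level is *amplifying* if $\gamma\,\partial\gamma/\partial x\ge0$, where $\gamma$ is the output of that level, expressed in the current nonbasic variables.

**Lemma 4.1** *In a standard run, an amplifying variable is not an entering candidate for any row of a lower level. During a phase of a level, the two variables of its trigger are not candidates for the pivots of that level.*

**Proof.**

Let $x$ be amplifying. In any lower level, $\partial\gamma/\partial x=\mu\,\partial\beta/\partial x$. So by (4.3), the inequality $\beta\,\partial\beta/\partial x\ge0$ passes from each level to the next one down. A basic variable there with value $\kappa\beta<0$ therefore has coefficient $\kappa\,\partial\beta/\partial x\le0$ on $x$.

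The variable that entered in the trigger is still positive. If the variable that left is given its former negative value, the output of its level takes its former value, which has the opposite sign. Hence that variable is amplifying.

**Q.E.D.**

**Lemma 4.2** *Let $R$ be A2 or A3. Suppose that all standard runs on a stack of $L=K+1$ levels have the following properties.*

*(a) Every pivot, except possibly the first pivot of a detour, is permitted by $R$.*

*(b) Every positive phase reaches a critical state, and every detour ends in one. A critical state is always entered by a reversing pivot that makes the output positive.*

*(c) Whenever levels $\ell,\dots,L$ are all critical, $R$ ranks both variables of the first detour pivot of level $\ell$ at least as high as all variables of higher levels.*

*Then every $K$-label rule of the type of $R$ has an infinite run on the stack.*

**Proof.**

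Such a rule permits every pivot that $R$ permits. Follow the standard run without detours. By (b), level $L$ becomes critical and starts a positive phase of level $L-1$. That level becomes critical before level $L$ moves again, and so on. We reach a moment at which all levels are critical.

Let $z_\ell$ be a variable of level $\ell$ that $R$ ranks highest in that level. There are $\ell<\ell'$ such that $z_\ell$ and $z_{\ell'}$ have the same label. Continue without detours until level $\ell$ is to pivot. Only lower levels have moved, so by (L1) and (L2) the variables $z_\ell$ and $z_{\ell'}$ now have equal priority.

By (c), $R$ ranks both variables of the first detour pivot between $z_\ell$ and $z_{\ell'}$. They therefore have the priority of $z_\ell$, which is the highest in levels $\ell,\dots,L$. All candidates lie in these levels, so the pivot is permitted.

Take this detour. By (b), level $\ell$ becomes critical again, and then so do levels $\ell-1,\dots,1$. The argument can be repeated forever.

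**Q.E.D.**

It remains to design the levels. We begin with the easier type.

**Theorem 4.1** *For every $K\ge1$ there is a feasibility problem with $7(K+1)$ variables, and an initial basis, from which every $K$-label rule of frequency type has an infinite run.*

**Proof.**

Add one variable $y$ to the core, and put
$$y=4v_2-\beta,\qquad \gamma=\beta-2\sigma .$$
A state with $y$ basic is named after its core dictionary. A prime indicates that $v_2=(\beta+y)/4$ is basic instead and has been substituted. The pivots are listed below.

| | State | $\mu$ | Leaving candidates | Pivot | Entering candidates |
|---|---|---|---|---|---|
| positive phase | $X$ | $2$ | $v_1,u_1,v_3,y$ | $(v_1,u_2)$ | $u_2$ |
| | $C_3$ | $1$ | $u_1,v_3,y$ | $(u_1,v_1)$ | $v_1,u_3$ |
| | $F_2$ | $-1$ | $v_3,y$ | $(v_3,u_3)$ | $u_3$ |
| | $C_1$ | $1$ | $v_1,u_2,y$ | $(v_1,u_1)$ | $u_1$ |
| | $S$ | $-1$ | $y$ | $(y,v_2)$ | $v_2$ |
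| negative phase | $S'$ | $-3/2$ | $u_1,u_3,v_2,u_2$ | $(u_1,v_1)$ | $v_1,v_3$ |
| | $C_1'$ | $1/2$ | $u_3,v_2$ | $(u_3,v_3)$ | $v_3,y$ |
| | $F_2'$ | $-5/2$ | $v_1,v_2,u_2$ | $(v_1,u_1)$ | $u_1,y$ |
| | $C_3'$ | $3/2$ | $v_2,u_2$ | $(v_2,y)$ | $y$ |
| | $C_3$ | $1$ | $u_2$ | $(u_2,v_1)$ | $v_1,v_2$ |
| inside the detour | $F_3$ | $-1$ | $v_1$ | $(v_1,u_1)$ | $u_1$ |
| | $C_2$ | $1$ | $u_3,v_2,y$ | $(u_3,v_3)$ | $v_3,u_2$ |
| | $F_1$ | $-1$ | $v_2,y$ | $(v_2,u_2)$ | $u_2$ |

The positive phase ends at $S'$ and the negative phase at $X$. The only critical state is $C_1$, and its detour is one round of (4.2). We start every level at $C_3$, so all inputs equal 1. Property (b) is clear.

Cut the pivot sequence of a level at its visits to $C_3$ with positive input. Each complete piece is either a round of (4.2) or a round of the first ten rows of the table. Counting along these two sequences shows that, at all times,
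$$f(v_1)\ge f(u_1)\ge f(u_3)=f(v_3)\ge f(v_2)\ge\max\{f(u_2),f(y)\}. \tag{4.4}$$
It also shows that $f(v_1)$ never exceeds the number of reversing pivots made by the level. By (4.4), every pivot in the table selects most frequent candidates within the level.

Now let level $\ell$ be in a phase, and let $r$ reversing pivots have been made above it. If $r=0$, all higher variables have frequency zero. Otherwise level $\ell$ has completed $r$ phases. Each phase after the first pivots all seven variables, so their frequencies are at least $r-1$. Just before the trigger, all higher frequencies were at most $r-1$. Only the two trigger variables can exceed this bound, and they are not candidates by Lemma 4.1. This proves (a).

If levels $\ell,\dots,L$ are critical and $\ell<L$, the trigger is the pivot $(v_3,u_3)$ of level $\ell+1$. It does not involve $v_1$, so by (4.4) the bound $r-1$ holds for all higher variables. This proves (c), and Lemma 4.2 applies.

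**Q.E.D.**

For recency a larger level is needed. Every phase must refresh all its variables, and must work wherever the cycle (4.2) was last left.

**Theorem 4.2** *For every $K\ge1$ there is a feasibility problem with $11(K+1)$ variables, and an initial basis, from which every $K$-label rule of recency type has an infinite run.*

**Proof.**

Add variables $g,y_1,y_3,p,q$ to the core, and put
$$g=\beta+2v_2,\quad y_1=v_1-\beta,\quad y_3=v_3-\beta,\quad p=q-\beta-\sigma,\qquad \gamma=1-8\sigma+16q .$$
In the states $S,C_i,F_i,W,X$, the variables $g,y_1,y_3,p$ are basic. Five more states are defined by
$$S\xrightarrow{(y_1,v_1)}T_1\xrightarrow{(y_3,v_3)}T_2\xrightarrow{(p,q)}T,\qquad X\xrightarrow{(g,v_2)}Y\xrightarrow{(u_1,u_2)}Z. \tag{4.5}$$
The core rows of $Y$ and $Z$ are those of $X$ and $F_2$ with $v_2=(g-\beta)/2$ substituted. We have $\gamma=1+\mu\beta$ with the following values.

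| State | $C_i$ | $S,F_i$ | $W$ | $X,Z$ | $Y$ | $T_1$ | $T_2$ | $T$ |
|---|---|---|---|---|---|---|---|---|
| $\mu$ | $0$ | $-8$ | $-4$ | $4$ | $-2$ | $-16$ | $-24$ | $40$ |

*The positive phase* begins with
$$Z\xrightarrow{(u_2,u_1)}Y\xrightarrow{(v_2,g)}X\xrightarrow{(u_1,u_2)}F_2\xrightarrow{(v_3,u_3)}C_1 .$$
All $C_i$ are critical. The detour from $C_i$ consists of the two pivots of (4.2) that lead to $C_{i+1}$. If no detour is taken in this phase, it continues with
$$C_1\xrightarrow{(u_2,u_1)}W\xrightarrow{(v_1,u_2)}S.$$
Otherwise it continues after the last detour with $C_i\xrightarrow{(v_i,u_i)}S$. It ends with $S\to T_1\to T_2\to T$.

*The negative phase* first undoes the last three pivots by $(q,p)$, $(v_3,y_3)$, $(v_1,y_1)$. Let $u_i$ be the most recently pivoted of $u_1,u_2,u_3$. The phase then follows route $i$:

1. $S\xrightarrow{(u_1,v_1)}C_1\xrightarrow{(u_3,v_3)}F_2\xrightarrow{(v_1,u_1)}C_3\xrightarrow{(u_2,v_1)}X$;
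2. $S\xrightarrow{(u_2,v_1)}W\xrightarrow{(u_1,u_2)}C_1\xrightarrow{(u_3,v_3)}F_2\xrightarrow{(u_2,u_1)}X$;
3. $S\xrightarrow{(u_3,v_3)}C_3\xrightarrow{(u_2,v_1)}X$.

It ends with $X\to Y\to Z$.

Each phase pivots all eleven variables and ends with a reversing pivot. Property (b) follows from the values of $\mu$.

We start every level at $Z$, so all inputs are positive. We pretend that levels $L,L-1,\dots,1$, in this order, have each just gone through a negative phase. This only resolves ties between variables that have never been pivoted.

*Comparisons within a level.* The first three pivots of the negative phase select the most recent candidates, since they undo the last three pivots in reverse order. For $\beta<0$, none of $y_1,y_3,p$ is ever negative. For $\beta>0$, these three are older than every core variable, and $y_1,y_3,p$ is their order of recency. So they can be ignored until $S$ is reached. They then leave in this order, each with a unique entering candidate.

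The remaining comparisons are as follows.

| $\beta$ | State | Leaving candidates other than $y_1,y_3,p$ | Pivot | Entering candidates |
|---|---|---|---|---|
| $-$ | $S$ | $u_1,u_2,u_3,g$ | first of route $i$ | $v_i,v_{i-1}$ |
| $-$ | $W$ | $u_1,u_3,g$ | $(u_1,u_2)$ | $u_2,v_3$ |
| $-$ | $C_1$ | $u_3,g$ | $(u_3,v_3)$ | $v_3,v_2$ |
| $-$ | $F_2$ | $v_1,u_2,g$ | $(v_1,u_1)$ or $(u_2,u_1)$ | $u_1,v_2$ |
| $-$ | $C_3$ | $u_2,g$ | $(u_2,v_1)$ | $v_1,v_2$ |
| $-$ | $X$ | $g$ | $(g,v_2)$ | $v_2$ |
| $-$ | $Y$ | $u_1$ | $(u_1,u_2)$ | $u_2,u_3$ |
| $+$ | $Z$ | $u_2,v_2,v_1$ | $(u_2,u_1)$ | $u_1,g$ |
| $+$ | $Y$ | $v_2,v_1$ | $(v_2,g)$ | $g$ |
| $+$ | $X$ | $u_1,v_1,v_3$ | $(u_1,u_2)$ | $u_2,u_3$ |
| $+$ | $F_{i+2}$ | $v_i$, and $g$ if $i=2$ | $(v_i,u_i)$ | $u_i$ |
| $+$ | $C_1$, no detour | $u_2,v_1$ | $(u_2,u_1)$ | $u_1,v_2$ |
| $+$ | $W$ | $v_1$ | $(v_1,u_2)$ | $u_2$ |
| $+$ | $C_i$ after a detour | $v_i,u_{i+1}$, and $g$ if $i=2$ | $(v_i,u_i)$ | $u_i$ |

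When the negative phase reaches $S$, three facts hold:

- Every $u_i$ is more recent than $g$.
- The variable $v_1$ is more recent than $v_3$, which is more recent than $v_2$.
- If $u_2$ is the most recent $u_i$, then $u_1$ is the next. Indeed, the preceding positive phase then reached $S$ from $W$ or $C_2$, and $u_1$ entered on arrival there.

Starting from these facts and following the displayed sequences, the selected variables are the most recent candidates in every row of the table. For the rows after the routes, note that each route pivots $v_1,v_3,u_3$ and ends with $u_2$ leaving.

*Comparisons between levels.* In the first phase of level $\ell$, its variables are more recent than all higher ones. In a later phase the same is true, except for higher variables pivoted since the previous phase ended. Every phase ends with a reversing pivot, so a non-reversing pivot is followed at once by another pivot of the same level. The exceptional variables thus belong to one block of consecutive pivots of one level, in which only the last pivot, the trigger, is reversing.

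If the block is a single pivot, Lemma 4.1 shows that its variables are not candidates. The values of $\mu$ leave two other cases.

Case 1: The block leads from $T_2$ to $X$ in a negative phase. The only negative variable of its level is then $g$, which was not pivoted in the block. The nonbasic variables pivoted in the block are $u_2$ and $u_3$. At $X$ we have $2\sigma=-\beta+u_2-3v_2+2u_3$ and $\gamma<0$, so both are amplifying.

Case 2: The block leads from $W$ or $S$ to $T$ in a positive phase. Its level is then feasible, and
$$\gamma=1+40\beta+8(y_1+y_3+v_2)+16p .$$
So all its nonbasic variables are amplifying.

In both cases Lemma 4.1 shows that no exceptional variable is a candidate. This proves (a).

Finally, at a critical state $C_i$, both $u_{i+1}$ and $v_{i+1}$ have already been pivoted in the current phase. They are thus more recent than all higher variables. This proves (c), and Lemma 4.2 applies.

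**Q.E.D.**

## 5 A lower bound on the length of the records

A label rule can renumber its labels using information about all variables, and so $\lceil\log_2 n\rceil$ bits per variable are enough for it. A record rule cannot do this. The standard pumping argument for automata gives the following.

**Lemma 5.1** *Consider a monotone $K$-state rule and words $h,h'$ of equal length. If $h$ contains at least $K$ ones and $h'$ ends with $K$ zeros, then $\pi(h)\ge\pi(h')$.*

**Proof.**

Among the initial state and the states reached just after the ones of $h$, two coincide. So $h=\xi\omega\eta$, where $\omega$ contains a one and can be repeated without changing the final state. Likewise, there is a $\lambda\ge1$ such that appending $\lambda$ zeros to $h'$ does not change its final state. Hence the equally long words
$$\xi\,\omega^{1+r\lambda}\,\eta\qquad\text{and}\qquad h'\,0^{r\lambda|\omega|}$$
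have priorities $\pi(h)$ and $\pi(h')$.

A suffix of the second word has no ones if its length is at most $r\lambda|\omega|$. A longer suffix has at most $|h'|$ ones, while the corresponding suffix of the first word has at least $r\lambda-|\eta|$. For large $r$, the first word dominates the second.

**Q.E.D.**

**Theorem 5.1** *For every $K\ge1$ there is a feasibility problem with $4\lceil\log_2(K+1)\rceil+16$ variables, and an initial basis, from which every monotone $K$-state rule has an infinite run.*

**Proof.**

We first pivot six variables at least $K$ times each. We then turn them into a core and follow (4.2), with at least $K$ other pivots before each step.

Put $k=\lceil\log_2(K+1)\rceil$ and $M=2k+3$. The variables are $a_j,d_j$ for $1\le j\le M$, and $e_s,g_s$ for $1\le s\le5$. Write $w_i=a_{k+i}$ and $z_i=d_{k+i}$ for $i=1,2,3$. The first $M$ equations extend Murty's triangular system [9]:
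$$a_j=1+d_j+2\sum_{i>j}d_i+E_j. \tag{5.1}$$
Here $E_j=0$ for $j>k+3$, and
$$\begin{aligned}
E_j&=20(-e_1+e_2-e_3+e_4-e_5)\qquad(j\le k),\\
E_{k+1}&=2e_2-4e_3-18e_5,\\
E_{k+2}&=-2e_1+2e_3-20e_5,\\
E_{k+3}&=4e_1-2e_2-22e_5 .
\end{aligned}$$
The remaining equations are
$$g_i=e_i-\tfrac1{10}-z_i\quad(i=1,2,3),\qquad g_4=e_4-\tfrac1{10}-2z_1-2z_3,\qquad g_5=e_5-\tfrac1{10}.$$

Put $t_j=a_j-d_j$. By (5.1),
$$t_j=a_{j+1}+d_{j+1} \tag{5.2}$$
for $j<k$, and for all $j<M$ as long as every $e_s$ is zero. A pivot on the pair $a_j,d_j$ will be called an *exchange* in row $j$. When exactly one variable of each pair is basic, (5.2) gives $t_j=\pm t_{j+1}$, and an exchange in row $j+1$ switches this sign.

*The run.* Start with the basis consisting of $a_1,\dots,a_{M-1},d_M$ and all $g_s$. The first $M$ basic variables equal $-1$.

Stage 1: Repeatedly exchange in the lowest infeasible row of (5.1). Each exchange makes that row feasible and all lower rows infeasible. This is a binary counter, and row $j$ is exchanged $2^{M-j}$ times. At the end, all $a_j$ are basic and equal to 1. Every $w_i$ and $z_i$ has been pivoted at least $2^k>K$ times.

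Each later pivot outside rows $1,\dots,k$ will change the sign of $t_k$. We follow each such pivot by the $2^k-1\ge K$ counter steps that make these rows feasible again.

Stage 2: Make the pivots $(g_s,e_s)$ for $s=1,\dots,5$. Each sets $e_s=1/10$, so $t_k$ takes the values $-1,1,-1,1,-1$. The $w_i$ stay positive until the fifth pivot. From then on all $g_s$, and all $d_j$ with $j>k+3$, remain nonbasic. Omitting them, we have
$$w_i=-1+z_i+4z_{i+1}-2z_{i+2},\qquad t_k=-1+22(z_1+z_2+z_3),$$
with indices modulo 3. This is the core (4.1) with $\beta=3$, $u_i=9z_i$ and $v_i=w_i$. Moreover, $z_1+z_2+z_3=\sigma/3$.

Stage 3: Make the pivot $(w_2,z_2)$, which leads to $F_2$, and then follow (4.2) forever. We have $t_k=21$ at each $F_i$ and $t_k=-1$ at each $C_i$, as required.

It remains to show that all these pivots are permitted.

Case 1: A counter step in row $j$. The lower rows are feasible, and their variables do not occur in row $j$. Call a pivot *outer* if it is not a counter step in rows $1,\dots,j$. So far, exchanges in row $j$ and outer pivots have alternated. Thus every outer pivot except the latest has been followed by its own exchange in row $j$. The common history of $a_j$ and $d_j$ therefore dominates that of every variable outside rows $1,\dots,j$ which took no part in the latest outer pivot.

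The variable that entered in that pivot is positive. The variable that left rose from a negative value to zero, while the basic variable of row $j$ fell from positive to negative. It therefore has a negative coefficient in row $j$. So neither is a candidate, and the exchange is permitted.

Case 2: A pivot $(g_s,e_s)$. The leaving candidates are $g_s,\dots,g_5$, which have never been pivoted and hence are tied. The only entering candidate is $e_s$.

Case 3: A core pivot in Stage 3. No variable of rows $1,\dots,k$ is a candidate. Every candidate has therefore been idle for at least $K$ iterations. Both selected variables have been pivoted at least $K$ times, so they have highest priority by Lemma 5.1.

**Q.E.D.**

## 6 Conclusions

On feasibility problems, Zhang's two rules are optimal up to constant factors in both models. Coarsening either order leaves a need for linearly many labels. Private monotone records need linearly many bits, even if they combine ages and frequencies. In particular, no fixed counter cap or window length gives a rule that is finite on all problems.

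Our infinite runs rely on unfavorable tie-breaking, and some such assumption is necessary: a single label with ties broken by smallest subscript is the finite rule of [12]. The examples are also dual degenerate, and we make no claim for nondegenerate problems.

We do not know the best constants in the three lower bounds. It is also open whether Theorems 4.1 and 4.2 extend to label rules that need only respect domination of histories, and whether a non-monotone record rule can be finite with polynomially many states.
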